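# The Strength of Resolution Search: Queue versus Stack Recycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution Search was proposed by Chvátal as a replacement for Branch and Bound, and was extended to arbitrary discrete problems by Posta, Ferland and Michelon. Whether it can prove optimality in fewer steps than the best search tree turns out to depend on the order in which discarded nogoods are recycled. Suppose they are not recycled, or are recycled in their original order, as with Chvátal's rule or with a queue. Then every run of $T$ iterations, recycling included, can be rearranged into a Branch and Bound tree with at most $T$ leaves. Suppose instead that they are recycled through a stack. Then, after a duplication of the variables that does not help Branch and Bound, suitably chosen nogoods and marks simulate any resolution proof with polynomial overhead. Consequently there are 0-1 programs of size $s$ on which the stack version has runs of polynomial length, while every LP-based Branch and Bound tree has $2^{s^{\Omega(1)}}$ leaves, even with general disjunctions. These results concern the existence of trees and runs, not heuristics for finding them.

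**Keywords.** Resolution Search, Branch and Bound, nogood recycling, proof complexity.

## 1. Introduction and general concepts

Let $\mathcal X$ be a finite set, and let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ take the value $+\infty$ on infeasible solutions. We study proofs of optimality for

$$\min\{f(x):x\in\mathcal X\}.\tag{P}$$

Branch and Bound gives such a proof in the form of a tree. Resolution Search, due to Chvátal [8] for binary variables, maintains instead a short list of nogood clauses and combines them by resolution. It is related to Ginsberg's dynamic backtracking [10]. Hanafi and Glover [13] extended it to mixed integer programs, and compared its branching strategies with those of Dynamic Branch and Bound, which rearranges its tree during the search. Posta, Ferland and Michelon [16] extended it to arbitrary predicates, and described a short-term memory for recycling discarded clauses.

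A derived clause may be used many times, and may survive the reversal of decisions made before it. One might therefore expect proofs much shorter than any tree. Boussier, Vasquez and SanJuan [5] recently closed long-standing knapsack instances with the method. Yet their experiments found no gain over Branch and Bound when the optimum was supplied in advance. Among related methods, backjumping is matched by backtracking with a perfect branching order (Chen and van Beek [7]), whereas clause learning with restarts and unlimited memory is as strong as resolution (Pipatsrisawat and Darwiche [15]). To our knowledge, the position of Resolution Search between these extremes was unknown.

In this paper we show that both extremes occur.

- If recycling preserves the order of the clauses, a run of $T$ iterations yields a tree with at most $T$ leaves (Theorem 1). This holds for every problem, every set of predicates and every *obstacle* procedure. It covers Chvátal's method, the basic method of [16], and the short-term memory of [16] managed as a queue.
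- If the same memory is managed as a stack, and the variables are duplicated polynomially many times, the best runs are polynomially equivalent to unrestricted resolution proofs (Theorem 2).
- The best runs with a stack can be exponentially shorter than every LP-based tree, including trees that branch on general disjunctions (Theorem 3).

The last two results use the freedom that [16] gives to *obstacle*, which need not return a minimal nogood, nor report a contradiction as soon as one is visible.

### 1.1. Example

We use the following infeasible instance for illustration. There are four binary variables. The symbols $a,b,c,d$ state that the respective variable equals 1, and $\bar a,\bar b,\bar c,\bar d$ that it equals 0. Five patterns are forbidden:

$$E_1=\{a,b\},\quad E_2=\{c,d\},\quad E_3=\{c,\bar d\},\quad E_4=\{\bar b,\bar c\},\quad E_5=\{\bar a,b\}.$$

### 1.2. Definitions

We follow the terminology of [16]. Fix a set of **predicates** on $\mathcal X$, closed under the complement $\gamma\mapsto\bar\gamma$. Constant predicates play no role in the search and are excluded. Let $\bar z$ be the optimal value of (P), possibly $+\infty$.

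**Definition 1.** A **clause** is a set $C$ of predicates. Its **cover** $X(C)$ is the set of solutions verifying all of them. It is **nogood** if $f\ge\bar z$ on $X(C)$.

A clause that is nogood for some incumbent value is also nogood for $\bar z$. Thus our upper bound on trees applies to runs that discover the optimum along the way. When we construct a tree or a run, we regard $\bar z$ as known.

**Definition 2.** We fix a collection of nogood clauses, called **elementary**, which are those that the bounding procedure can recognize. Supersets of elementary clauses are elementary, and so is every clause containing a complementary pair.

For an infeasible integer program, the standard choice is to call a clause of inequalities elementary when adding it makes the LP relaxation infeasible.

**Definition 3.** A **Branch and Bound tree** is a binary tree in which the two edges leaving each inner node carry complementary predicates, and the predicates on the path to each leaf form an elementary clause.

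**Definition 4.** If $\gamma$ is the only predicate with $\gamma\in A$ and $\bar\gamma\in B$, the **resolvent** of $A$ and $B$ is $A\nabla B=(A\setminus\{\gamma\})\cup(B\setminus\{\bar\gamma\})$. A **resolution proof** is a sequence of clauses without complementary pairs, ending with $\emptyset$, each of which is elementary or is the resolvent of two earlier ones.

## 2. Outline of the procedure

The search keeps a **family** $\mathcal F=[C_1,\dots,C_m]$ of nogood clauses, each with a **mark** $\mu_i\in C_i$. Write

$$U_i=\bigcup_{j\le i}\big((C_j\setminus\{\mu_j\})\cup\{\bar\mu_j\}\big),\qquad U=U_m .$$

A clause $S$ is **suitable** if $X(U\cup S)\neq\emptyset$, and this remains true when any one predicate of $S\setminus U$ is complemented. With its short-term memory, the method of [16] reads as follows.

**Procedure** *ResolutionSearch*

- **Step 0.** Start with an empty family and an empty memory.
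- **Step 1 (submission).** Remove clauses from the memory until a suitable clause $S$ is found. If there is none, *obstacle* supplies a suitable elementary clause $S$.
- **Step 2.1 (case $S\not\subseteq U$).** Append $S$ to $\mathcal F$, with a mark chosen in $S\setminus U$.
- **Step 2.2 (case $S\subseteq U$, called a conflict).**
  - Set $R=S$. For $i=m,\dots,1$, replace $R$ by $R\nabla C_i$ if $\bar\mu_i\in R$. Stop if $R=\emptyset$.
  - Let $k$ be least with $R\subseteq U_k$, and choose $\mu_R\in R\setminus U_{k-1}$.
  - Put into the memory, in this order, those of $C_k,\dots,C_m,S$ that do not contain $\mu_R$.
  - Replace $\mathcal F$ by $[C_1,\dots,C_{k-1},R]$, where $R$ has mark $\mu_R$.
- **Step 3.** Go to Step 1.

An **iteration** is one pass through Steps 1 to 3. A **run** is an execution, for some choice of marks and of answers of *obstacle*. The memory is a **queue** if Step 1 removes its oldest clause, and a **stack** if Step 1 removes its newest. The description in [16] leaves this choice open.

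**Example 1.** Here is a run with a queue on the instance of Section 1.1. Marks are underlined.

| Iteration | Submitted clause | Resulting family |
|---|---|---|
| 1 | $E_1$ | $\{a,\underline b\}$ |
| 2 | $E_2$ | $\{a,\underline b\},\{c,\underline d\}$ |
| 3 | $E_3$ (conflict) | $\{a,\underline b\},\{\underline c\}$ |
| 4 | $E_4$ (conflict) | $\{\underline a\}$ |
| 5 | $\{c\}$ (recycled) | $\{\underline a\},\{\underline c\}$ |
| 6 | $E_4$ (recycled) | $\{\underline a\},\{\underline c\},\{\underline{\bar b},\bar c\}$ |
| 7 | $E_5$ (conflict) | stop, $R=\emptyset$ |

The clause $\{c\}$ is derived once and used twice, on both sides of the decision $a$. □

For the current family and a clause $Y$, define

$$\rho(Y)=\big(Y\setminus\{\bar\mu_1,\dots,\bar\mu_m\}\big)\ \cup\bigcup_{i:\ \bar\mu_i\in Y}\rho(C_i\setminus\{\mu_i\}).\tag{1}$$

**Proposition 1.** *The following hold in every run.*

*(a) $U$ contains no complementary pair, and neither $\mu_i$ nor $\bar\mu_i$ occurs in $C_1,\dots,C_{i-1}$.*

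*(b) The recursion (1) is well founded. The set $\rho(C_i\setminus\{\mu_i\})$ lies in $U$, and depends only on $C_1,\dots,C_i$ and their marks.*

*(c) At a conflict, $R=\rho(S)\subseteq U\setminus\{\bar\mu_1,\dots,\bar\mu_m\}$. If $R\ne\emptyset$, then $R\subseteq C_1\cup\dots\cup C_k$ and $\mu_R\in C_k$.*

PROOF. Step 2.1 creates no complementary pair, by suitability. After Step 2.2 the new $U$ lies in $(U\setminus\{\mu_R\})\cup\{\bar\mu_R\}$, which has none either. When $C_i$ enters the family, $\mu_i\notin U_{i-1}$ by choice, and $\bar\mu_i\notin U_{i-1}$ because $C_i\cup U_{i-1}$ has no complementary pair. Every predicate of an earlier clause occurs in $U_{i-1}$, possibly complemented. This proves (a).

Hence $C_i$ can contain $\bar\mu_j$ only for $j<i$, which gives (b). For the same reason, the loop in Step 2.2 computes $\rho(S)$. The remaining claims follow because $R$ contains no $\bar\mu_i$. □

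## 3. Order-preserving recycling

Call a clause **original** if it was produced by *obstacle*, and **derived** if it was produced as $R$ in Step 2.2. It keeps this status when it is recycled. In this section Step 1 may follow any rule that submits suitable clauses and satisfies the next definition.

**Definition 5.** A run is **order-preserving** if only original clauses are submitted up to the first conflict, and the following holds after each conflict with family $[C_1,\dots,C_m]$ and index $k$. The clauses submitted up to and including the next conflict are a subsequence of $C_{k+1},\dots,C_m$, followed by original clauses.

A resubmitted clause may receive a new mark. Runs without recycling are order-preserving. So are runs of Chvátal's method, which retains the clauses after $C_k$ that avoid $\mu_R$, with their order and marks. We count each such retention as an iteration.

**Proposition 2.** *In an order-preserving run:*

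*(a) no clause of the resubmitted subsequence causes a conflict;*

*(b) if $C_i$ is derived, no earlier clause of the family contains the complement of a predicate of $C_i$, and so $\rho(C_i\setminus\{\mu_i\})=C_i\setminus\{\mu_i\}$.*

*Moreover, every run with a queue is order-preserving.*

PROOF. Suppose that $C_i$, with $i>k$, is resubmitted. By Proposition 1(c), every clause then in the family lies within the old union $C_1\cup\dots\cup C_{i-1}$. By Proposition 1(a), the old mark $\mu_i$ is therefore not in the current $U$. This proves (a). The same inclusion shows that (b) survives a resubmission.

It remains to check (b) when $R$ is created. Suppose that $\nu\in R$ and $\bar\nu\in C_j$. Since $\nu\in U$ and $C_j\setminus\{\mu_j\}\subseteq U$, we must have $\bar\nu=\mu_j$. Then $\bar\mu_j\in R$, contrary to Proposition 1(c).

Finally, consider a queue. Assume that at some conflict the queue is empty and $S$ is original, as is true at the first conflict. The queue then receives a subsequence of $C_{k+1},\dots,C_m,S$. By the argument for (a), only $S$ among these can cause a conflict. So the assumption holds again at the next conflict, and the run is order-preserving. □

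### 3.1. The dependency graph of a run

Fix an order-preserving run that stops. Cut it into **phases**, each ending with a conflict. Until the conflict that closes a phase, the family only grows and no mark changes.

**Definition 6.** Each iteration that submits an original clause $E$ creates an **item** $v$, with **source** $E(v)=E$ and **label** $L(v)=\rho(E)$, computed at that iteration.

- If $E$ is appended, $v$ represents this entry of the family until a conflict removes it. A later resubmission of $E$ creates a new item.
- If $E$ causes a conflict, $v$ represents the derived clause $R=L(v)$, through all its resubmissions.

An item is **present** in a phase if it represents a clause of the family when the closing conflict occurs.

By Proposition 2(a), every conflict creates an item, so each clause of the family is represented by exactly one item. The last conflict creates the **final** item, whose label is empty.

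**Definition 7.** There is an **arc** $u\to v$ with **pivot** $\nu$ if, when $v$ is created, $u$ represents a clause of the family with mark $\nu$, and $\bar\nu\in E(v)$. The **date** of the arc is the phase in which $v$ is created.

Note that $u$ is present at that date, with mark $\nu$.

**Proposition 3.**

*(a) If $u$ is present in a phase with mark $\nu$, then $\nu\in L(u)$, and no other item present in that phase has $\nu$ in its label.*

*(b) If $u\to v$ has pivot $\nu$, then $L(u)\setminus\{\nu\}\subseteq L(v)$. Each predicate of $E(v)$ belongs to $L(v)$ or is the complement of the pivot of an arc entering $v$.*

*(c) The phases in which an item is present are consecutive. If the first and last arcs of a path have dates $t$ and $t'$, then in each phase $\tau$ with $t<\tau\le t'$ some inner item of the path is present.*

PROOF. Whenever $u$ represents $C_i$, we have

$$L(u)=\{\mu_i\}\cup\rho(C_i\setminus\{\mu_i\}).\tag{2}$$

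For an appended original clause, this holds because $C_1,\dots,C_i$ and their marks do not change during the life of the item. For a derived clause it is Proposition 2(b).

By (2), each label lies in $U$ except for the item's own mark. Marks are distinct and lie outside $U$, which proves (a). Equations (1) and (2) give (b).

By Definitions 5 and 6, an item that has ceased to be present never returns. A non-final item created in phase $t$ is first present in phase $t$ or $t+1$. Thus an inner item of a path is present in every phase after the date of its entering arc, up to and including the date of its leaving arc. This proves (c). □

From now on, delete all items that have no path to the final item. Every arc entering a remaining item is kept. A derived clause may change its mark during the run, but the next lemma shows that only one of its marks matters.

**Lemma 1.** *All arcs leaving an item $u$ have the same pivot.*

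PROOF. Suppose that $u\to v$ has pivot $\nu$ and date $t$, while another arc leaving $u$ has pivot $\nu'\ne\nu$ and date $t'$. The dates differ, so assume $t<t'$.

By Proposition 3, $\nu'\in L(v)$. Follow a path from $v$ to the final item. The final label is empty, so by Proposition 3(b) the path contains an arc with pivot $\nu'$. Let the first such arc leave $w$ at date $t''\ge t$. All items from $v$ to $w$ have $\nu'$ in their labels, and all differ from $u$.

If $t''\le t'$, then $u$ is present in phase $t''$, where $w$ has mark $\nu'$. If $t''>t'$, then an item from $v$ to $w$ is present in phase $t'$, where $u$ has mark $\nu'$. Both cases contradict Proposition 3(a). □

For a non-final item $u$, write $\mu(u)$ for this pivot, and put $K(u)=L(u)\setminus\{\mu(u)\}$.

**Lemma 2.** *Suppose that $K(u)\neq\emptyset$. Every path from $u$ to the final item has a first item $w$ with $\mu(w)\in K(u)$, and all labels from $u$ to $w$ contain $K(u)$. The item $w$ does not depend on the path.*

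PROOF. The first assertion follows from Proposition 3(b), since the final label is empty. Note that $w\ne u$.

Let two paths give $w$ and $w'$, and leave them at dates $t\le t'$. Let $t_0$ be the date of the first arc of the second path. If $t\le t_0$, then $u$ is present in phase $t$, since $t$ lies between the dates of two arcs leaving $u$. If $t>t_0$, apply Proposition 3(c) to the second path. In both cases some item of the second path, from $u$ to $w'$ inclusive, is present in phase $t$.

Its label contains $K(u)$, and hence $\mu(w)$. By Proposition 3(a), this item is $w$. The choice of $w'$ now gives $w=w'$. □

### 3.2. Building the tree

**Definition 8.** The **owner** of a non-final item $u$ is the item $w$ of Lemma 2, or the final item if $K(u)=\emptyset$. We say that $u$ **passes** $v$ if, on some path from $u$ to the final item, $v$ lies strictly between $u$ and its owner.

The owner of $u$ lies on every path from $u$ to the final item, and its label contains $K(u)$. Also $K(u)\subseteq K(v)$ whenever $u$ passes $v$. In the tree, each item will be treated once, just before its owner.

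**Theorem 1.** *If an order-preserving run stops after $T$ iterations, there is a Branch and Bound tree with at most $T$ leaves. It branches only on predicates marked during the run, and the path to each leaf contains a clause returned by obstacle during the run.*

PROOF. Define a tree $\mathcal T(v)$ for each item $v$, in order of creation. Let $u_1,\dots,u_r$ be the items owned by $v$, also in order of creation. The tree $\mathcal T(v)$ has a spine of $r$ inner nodes followed by a leaf. At the $j$-th node, the edge $\mu(u_j)$ leads to $\mathcal T(u_j)$, and the edge $\bar\mu(u_j)$ continues along the spine.

Let $\mathcal T$ be the tree of the final item. Every other item has exactly one owner, so $\mathcal T$ has one leaf per item, hence at most $T$ leaves. We claim:

> The path from the root of $\mathcal T$ to the root of $\mathcal T(v)$ contains $L(v)$, and contains $\bar\mu(u)$ for every $u$ that passes $v$.

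For the final item there is nothing to prove. Assume the claim for $v$, and consider $u_j$. The path to $\mathcal T(u_j)$ contains $\mu(u_j)$ and $L(v)\supseteq K(u_j)$, so it contains $L(u_j)$.

Let $u$ pass $u_j$. A path witnessing this goes on from $u_j$ to $v$. No item strictly between $u_j$ and $v$ has its pivot in $K(u_j)$, and $K(u)\subseteq K(u_j)$. So none of these items owns $u$, and two cases remain.

- If $v$ owns $u$, then $u=u_i$ with $i<j$, because $u$ was created before $u_j$. Thus $\bar\mu(u)$ is on the spine above $\mathcal T(u_j)$.
- If $u$ passes $v$, then $\bar\mu(u)$ is on the path by the claim for $v$.

This proves the claim.

Consider now the leaf that ends the spine of $\mathcal T(v)$. For every arc $u\to v$, either $v$ owns $u$ or $u$ passes $v$. In both cases $\bar\mu(u)$ is on the path to the leaf. This path also contains $L(v)$, so by Proposition 3(b) it contains $E(v)$. □

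**Example 2.** In Example 1, let $v_i$ be the item created at iteration $i$. Then $v_3$ owns $v_2$, $v_4$ owns $v_1$, and the final item $v_7$ owns $v_3,v_4,v_6$. The main spine branches on $c$, then $a$, then $\bar b$. The shared clause $\{c\}$ has moved above the decision $a$, and the six leaves contain $E_2,E_3,E_1,E_4,E_4,E_5$. □

**Corollary 1.** *Let $\mathcal X=\{0,1\}^n$, with the predicates $x_i=0$ and $x_i=1$.*

*(a) The least number of iterations of an order-preserving run equals the least number of leaves of a Branch and Bound tree.*

*(b) If Chvátal's method stops after $T_0$ calls to obstacle, some Branch and Bound tree has at most $nT_0$ leaves.*

PROOF. The marks concern distinct variables, so $m\le n$. Each call in Chvátal's method is thus followed by at most $n-1$ retentions, and Theorem 1 gives (b).

For (a), it remains to express depth-first search as a run. Take a smallest tree. No variable is repeated along a path. Let *obstacle* return the paths to the leaves from left to right, and always mark the deepest predicate. By induction, $U$ is the path to the next unvisited subtree, and the family has one clause for each right edge of that path, in order. This clause is marked at the complement of the edge. Its other predicates lie above the edge, and include all left edges there.

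Indeed, if the next subtree is not a leaf, Step 2.1 moves $U$ to the sibling of its leftmost leaf. If it is a leaf, then $R$ is the set of left edges of $U$, and Step 2.2 reverses the deepest one. All discarded clauses contain that edge, so nothing is recycled. The run has one iteration per leaf. □

## 4. Recycling with a stack

Proposition 2 fails for a stack. After iteration 4 of Example 1, a stack returns $E_4$ before $\{c\}$. If $E_4$ is then marked at $\bar c$, the derived clause $\{c\}$ causes a conflict. We now show that such reversals allow derived clauses to be reused without restriction.

### 4.1. Duplicating the variables

**Definition 9.** The problem $(\mathrm P^M)$ has search space $\mathcal X^M$. Its objective at $(x^1,\dots,x^M)$ is $f(x^1)$ if all components are equal, and $+\infty$ otherwise. For each predicate $\gamma$ and each **slot** $s\le M$, it has a predicate $\gamma^s$, which states that $x^s$ verifies $\gamma$. The **projection** of a clause is obtained by erasing the superscripts. A clause is elementary if its projection is elementary.

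For an integer program this is the variable duplication used in Lagrangean decomposition [12]: one adds the equations $x^s=x^1$. The elementary clauses are then exactly those recognized by the LP relaxation of the enlarged program, if this was so for (P).

Enlarging an instance independently of the proof to be simulated, and searching past a visible contradiction, are devices from the study of clause learning. See Hertel et al. [14] and Buss, Hoffmann and Johannsen [6]. There, learned clauses can simply be kept. Here, a clause survives a call to *obstacle* only as a member of the family.

**Remark 1.** Erasing superscripts turns a tree for $(\mathrm P^M)$ into a tree for (P). Likewise, substituting $x$ for every $x^s$ turns an LP-based tree with general disjunctions into one for (P). Duplication therefore never helps Branch and Bound.

In the run we construct, each slot is used for only one pair $\gamma,\bar\gamma$. Since predicates are not constant, every set of these predicates without a complementary pair has a nonempty cover. A clause of the construction is therefore suitable exactly when it contains no complement of a predicate of $U$. A slot is **fresh** if it has not yet been used.

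### 4.2. Reversing part of the family

Fix a predicate $\gamma_0$. The first clause of the family is the **anchor** $\{\gamma_0^1,\bar\gamma_0^2\}$, marked at $\bar\gamma_0^2$. It puts $p=\gamma_0^1$ in $U$.

A **trigger** is a clause $\Theta=\{g,h\}$, where $g$ and $h$ are copies of $\bar\gamma_0$ and $\gamma_0$ on two fresh slots. It is always marked at $h$. The corresponding **spent trigger** is $\Theta^*=\{p,g\}$, always marked at $g$. All these clauses are elementary. Triggers and spent triggers share no slot with other clauses of the family, apart from the slot of $p$. They can therefore always be resubmitted with their prescribed marks.

Suppose that the family is $[\Phi,\Theta,\Psi]$, where $\Phi$ and $\Psi$ are lists of clauses, and that the stack is empty. A **turn at $\Theta$** consists of the following calls to *obstacle*.

1. It returns a new trigger $\Theta'$, which is appended.
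2. Optionally, it returns one more clause $\Lambda$, which is appended.
3. It returns $\Theta^*=\{p,g\}$.

The last call causes a conflict. Neither $p$ nor $g$ is the complement of a mark, so $R=\Theta^*$. The index $k$ is the position of $\Theta$, and $\mu_R=g$. The stack receives $\Psi,\Theta',\Lambda$. Provided that none of these causes a conflict when resubmitted, the family becomes

$$[\Phi,\ \Theta^*,\ \Lambda,\ \Theta',\ \Psi^{\rm rev}],\tag{3}$$

with any unsuitable clauses omitted. The marks of the resubmitted clauses are chosen anew.

### 4.3. Simulating an inference

**Definition 10.** The search is **at rest** if the stack is empty and the family is $[\Phi,\Theta_0,\Theta,Q]$, where:

- $\Phi$ consists of the anchor followed by spent triggers;
- $\Theta_0$ and $\Theta$ are triggers;
- $Q$ consists of spent triggers and of **stored** clauses, each predicate of a stored clause having a slot that occurs nowhere else in the family.

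**Lemma 3.** *Let the search be at rest. Select one or two stored clauses, called premises, and one predicate in each, called its exit. Let $\alpha_1,\dots,\alpha_r$ be the other predicates of the premises. Let $D=\{\delta_1,\dots,\delta_r\}$, where $\delta_j$ has the same projection as $\alpha_j$ and lies on its own fresh slot. Suppose that*

$$S=D\cup\{\bar\varepsilon:\varepsilon\text{ is an exit}\}$$

*is elementary. Then, with $O(r+1)$ calls and fresh slots, the search can stop if $r=0$, and otherwise can return to rest with $D$ added to the stored clauses. No stored clause is lost, and no recycled clause causes a conflict.*

PROOF. The **links** $\Lambda_j=\{\delta_j,\bar\alpha_j\}$ are elementary. We move them in front of the premises one at a time. Below, $\Theta$ denotes the current second trigger, and $Q$ denotes the given list in either direction.

*Placing the links.* For $j=0,\dots,r$ we reach a family

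$$[\Phi,\ \Theta_0,\ P_j,\ \Theta,\ Q]$$

with two properties.

- $P_j$ consists of spent triggers and of $\Lambda_1,\dots,\Lambda_j$ in this order, with $\Lambda_i$ marked at $\bar\alpha_i$. If $j\ge1$, it ends with $\Lambda_j$.
- If $j<r$, the premise containing $\alpha_{j+1}$ is marked at $\alpha_{j+1}$. Every other premise is marked at its exit.

For $j=0$, make a turn at $\Theta$ without the optional clause. Stored clauses have disjoint slots, so they come back with any marks we wish.

To go from $j-1$ to $j$, make a turn at $\Theta$ with the optional clause $\Lambda_j$. When *obstacle* returns this link, $\bar\alpha_j\in U$ and $\delta_j$ is fresh. So the link is suitable, and is appended with mark $\delta_j$. After the conflict it is the first clause resubmitted. Neither of its slots then occurs in $U$, and we mark it at $\bar\alpha_j$.

When a stored clause comes back, the only predicates of $U$ on its slots are those of $\alpha_1,\dots,\alpha_j$ that it contains. It is therefore suitable, and the required mark is available. By (3), the family has the stated form.

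*Deriving $D$.* For $j=r$, all premises are marked at their exits and $D\subseteq U$. Let *obstacle* return $S$, which causes a conflict. Resolving with the premises replaces the complemented exits by $\alpha_1,\dots,\alpha_r$. Resolving with the links replaces each $\alpha_j$ by $\delta_j$. Hence $R=D$, and the search stops if $r=0$.

Otherwise $k$ is the position of $\Lambda_r$, and $\mu_R=\delta_r$. Both $\Lambda_r$ and $S$ contain $\delta_r$, so only $\Theta$ and $Q$ are stacked. They come back as before, with the premises marked at their exits. The family is now

$$[\Phi,\ \Theta_0,\ P',\ D,\ Q,\ \Theta],$$

where $P'$ is $P_r$ without $\Lambda_r$.

*Removing the links.* Make a turn at $\Theta_0$ without the optional clause. The clauses come back in the order $\Theta',\Theta,Q,D,(P')^{\rm rev}$. The clause $D$ and the stored clauses have disjoint slots, so all are appended. Mark the premises at their exits. Then every $\alpha_j$ is in $U$ before any link comes back, so all remaining links are unsuitable and are dropped. Only the spent triggers of $P'$ survive, and the search is at rest with the triggers $\Theta'$ and $\Theta$.

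In total we have used at most $r+2$ turns and one further call. □

**Theorem 2.** *Suppose that (P) has a resolution proof with $\lambda$ clauses, each containing at most $\kappa\ge1$ predicates. There is $M_0=O(\lambda\kappa^2)$ such that, for every $M\ge M_0$, Resolution Search with a stack has a run on $(\mathrm P^M)$ that stops after $O(\lambda\kappa^2)$ calls to obstacle and $O(\lambda^2\kappa^4)$ iterations.*

*Conversely, any run on any $(\mathrm P^M)$ that stops after $T$ iterations yields a resolution proof for (P) with at most $T^2$ clauses.*

PROOF. If $\emptyset$ is elementary, one call suffices. Otherwise, let *obstacle* first return the anchor and two triggers, so that the search is at rest. We go through the proof up to its first empty clause. For each nonempty clause we store a **copy**, that is, a clause whose predicates project bijectively onto it.

For an elementary clause, *obstacle* returns a copy on fresh slots, which is appended to $Q$.

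For a resolvent $A\nabla B$ on $\gamma$, apply Lemma 3 to the copies of $A$ and $B$, taking the copies of $\gamma$ and $\bar\gamma$ as exits. The projection of $S$ contains a complementary pair, so $S$ is elementary. If $A\nabla B=\emptyset$, the search stops. Otherwise we obtain a stored clause that projects onto $A\nabla B$, with fewer than $\kappa$ predicates repeated.

Suppose that two of its predicates have the same projection. Apply Lemma 3 to this clause alone, with one of the two as exit. The new $S$ contains the complement of the exit and a fresh copy of the other predicate, so it is elementary. The new stored clause has the same projection and one repetition fewer. Continuing in this way gives a copy of $A\nabla B$.

Each resolvent thus needs at most $\kappa$ applications of Lemma 3, each with $r\le2\kappa$. This gives the bounds on calls and slots. Every conflict replaces $C_k$ by $R$, so the family and the stack together never hold more clauses than there have been calls. In our run, conflicts occur only at calls. The number of iterations is therefore at most quadratic in the number of calls.

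For the converse, iteration $t$ introduces at most one elementary clause and $t-1$ resolvents. This gives a proof for $(\mathrm P^M)$ with at most $T^2$ clauses. We project it line by line, maintaining that each projection either has a complementary pair or contains a clause already obtained for (P). This is immediate for elementary clauses.

Consider a resolvent on $\gamma^s$ whose projection $Y$ has no complementary pair. If $Y$ contains $\gamma$ or $\bar\gamma$, it contains the projection of a premise, and nothing is needed. Otherwise we already have clauses within $Y\cup\{\gamma\}$ and $Y\cup\{\bar\gamma\}$. One of them, or their resolvent, lies within $Y$. Each line thus costs at most one clause, and the last gives $\emptyset$. □

## 5. Exponential separations

In this section the problems are infeasible 0-1 linear programs, and a clause is elementary when it makes the LP relaxation infeasible. A **general disjunction** is a pair of predicates $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$ with arbitrary integer coefficients. Trees using such disjunctions polynomially simulate cutting plane proofs [2].

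We regard a CNF formula as a set of forbidden partial assignments. Its **width** is the least $w$ such that it has a resolution refutation whose clauses have at most $w$ literals. We need four published results.

**(R1)** (Ben-Sasson, Impagliazzo and Wigderson [3].) For infinitely many $N$ there is a CNF formula of size $O(N)$ that has a resolution refutation of length $O(N)$, but for which every decision tree finding a violated constraint has $2^{\Omega(N/\log N)}$ leaves.

**(R2)** (Bonet and Galesi [4].) For infinitely many $N$ there is a 3-CNF formula on $N$ variables that has a resolution refutation of length $N^{O(1)}$, and whose width is $\Omega(\sqrt N)$.

**(R3)** (Gläser and Pfetsch [11, Theorem 4].) Consider a system $Ax+Cz\le a$, $By+Dz\le b$ in $n$ binary variables, with $C\ge0$ and $D\le0$. Suppose that it has a tree with general disjunctions and $\ell$ leaves. Then a monotone real circuit of size $n^{O(\log(n\ell))}$ separates the binary vectors $z$ for which the first part has a binary solution from those for which the second part has one. The gates of such a circuit are nondecreasing real functions of two arguments.

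**(R4)** (Garg, Göös, Kamath and Sokolov [9].) Let $F$ be an unsatisfiable 3-CNF formula of width $w$ on $N$ variables, and let $q$ be a sufficiently large fixed power of $N$. Given $J\in[q]^N$ and $y\in\{0,1\}^{N\times q}$, consider the task of finding a constraint of $F$ violated by $(y_{1J_1},\dots,y_{NJ_N})$. Every triangle-dag for this task has size $N^{\Omega(w)}$.

Here a **triangle-dag** is a rooted acyclic graph of out-degree at most two, whose nodes carry sets of the form $\{(J,y):\varphi(J)<\psi(y)\}$. The set at the root contains all inputs, and the set at an inner node is covered by those at its children. Each sink has an answer that is valid throughout its set.

**Theorem 3.** *There are two families of infeasible 0-1 linear programs, of size polynomial in $N$, with the following properties.*

*(a) On the first, Resolution Search with a stack has a run of $N^{O(1)}$ iterations whose predicates fix single variables. Every tree branching on variables has $2^{\Omega(N/\log N)}$ leaves.*

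*(b) On the second, Resolution Search with a stack has a run of $N^{O(1)}$ iterations whose predicates are inequalities in at most two variables. Every tree with general disjunctions has $2^{\Omega(\sqrt N)}$ leaves.*

*The same lower bounds hold for the number of iterations of order-preserving runs that use, respectively, variable fixings and general disjunctions.*

PROOF. The last assertion follows from Theorem 1. By Theorem 2 and Remark 1, it suffices to find programs that have polynomial resolution proofs and satisfy the lower bounds on trees. The required families are their duplicated versions.

(a) Write each constraint of the formula in (R1) as the usual inequality, saying that the sum of its literals is at least 1. The short refutation is a resolution proof for this program.

At a leaf of a tree, unit propagation must reach a violated constraint. Otherwise, giving the value $1/2$ to the variables that remain free would satisfy the LP. Branching on the propagated variables therefore extends the tree to a decision tree with at most $O(N)$ times as many leaves. Now apply (R1).

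(b) Let $F$ be the formula in (R2), and take $q$ as in (R4). A forbidden assignment $e$ of $F$ has a domain $I_e$ of size at most 3, and values $e_i$ for $i\in I_e$. Introduce binary variables $x_{ij}$ and $y_{ij}$ for $i\le N$ and $j\le q$, and $z_{eH}$ for $e\in F$ and $H\in[q]^{I_e}$. Write $y^{(1)}=y$ and $y^{(0)}=1-y$. The constraints, for all $i$, $e$ and $H$, are

$$\sum_{j}x_{ij}=1,\qquad \sum_{i\in I_e}x_{iH_i}+z_{eH}\le|I_e|,\tag{4}$$

$$\sum_{i\in I_e}y^{(e_i)}_{iH_i}-z_{eH}\le|I_e|-1.\tag{5}$$

*A short resolution proof.* We use predicates in two variables, in the spirit of Atserias, Bonet and Esteban [1]. For $\beta\in\{0,1\}$, let $\sigma_{ij\beta}$ be the predicate $x_{ij}+y_{ij}^{(1-\beta)}\le1$. It says that $x_{ij}=1$ forces $y_{ij}=\beta$. For any partial assignment $e$, put

$$e^*=\{\sigma_{ije_i}:i\in I_e,\ j\le q\}.$$

The following clauses make the LP infeasible:

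1. $\{x_{ij}\le0:j\le q\}$, for each $i$;
2. $e^*\cup\{x_{iH_i}\ge1:i\in I_e\}$, for each $e\in F$ and each $H$, since (4) then gives $z_{eH}\le0$ and (5) gives $z_{eH}\ge1$;
3. $\{\bar\sigma_{ij0},\bar\sigma_{ij'1}\}$, for all $i,j,j'$, since it forces $x_{ij}=x_{ij'}=1$, $y_{ij}=1$ and $y_{ij'}=0$.

For $e\in F$, resolving clauses of types 1 and 2 eliminates the indices of $H$ one at a time. This gives $e^*$ in $O(q^3)$ steps.

Now consider a step of the refutation of $F$ that resolves $e\cup\{i\mapsto0\}$ with $e'\cup\{i\mapsto1\}$. Assume that the starred versions of both have been derived. For each $j'$, resolve the first with the $q$ clauses of type 3 for $j=1,\dots,q$, obtaining $e^*\cup\{\bar\sigma_{ij'1}\}$. Resolving the second with these $q$ clauses gives $(e\cup e')^*$. This takes $O(q^2)$ steps. Hence (4)–(5) has a resolution proof of polynomial size, and in particular is infeasible.

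*The lower bound.* The system has the form required by (R3), with $n=N^{O(1)}$. A tree with $\ell$ leaves therefore gives a separating circuit of size $N^{O(\log(N\ell))}$. The vector $z=0$ is compatible with (4), and the all-ones vector with (5). By monotonicity, the circuit takes its smaller value on the side of (4).

For $J\in[q]^N$, define a binary vector $z^J$ by setting $z^J_{eH}=0$ exactly when $J$ agrees with $H$ on $I_e$. This vector is compatible with (4). For each $y$, define $z^y$ by setting $z^y_{eH}=1$ exactly when $y_{iH_i}=e_i$ for all $i\in I_e$. This vector is compatible with (5).

Attach to each gate $G$ the set $\{(J,y):G(z^J)<G(z^y)\}$. At the output gate this set contains all pairs. By monotonicity, the set at an inner gate is covered by those at its two predecessors. At the input gate $z_{eH}$, membership implies $y_{iJ_i}=e_i$ for all $i\in I_e$, so $e$ is a violated constraint.

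We have obtained a triangle-dag. By (R2) and (R4),

$$N^{O(\log(N\ell))}\ge N^{\Omega(\sqrt N)},$$

and so $\ell=2^{\Omega(\sqrt N)}$. □

**Remark 2.** The tree of Theorem 1 is built after the run, so an order-preserving search may still outperform a given branching rule, or find good solutions sooner, as observed in [5]. The runs of Theorems 2 and 3 are built from a given resolution proof, and they continue while $U$ is already elementary. This is permitted in [16], but not by the more specific *obstacle* procedure of [8]. We leave open whether Theorem 2 has an analogue for that procedure.

## References

[1] A. Atserias, M. L. Bonet, J. L. Esteban, *Lower Bounds for the Weak Pigeonhole Principle and Random Formulas beyond Resolution*, Information and Computation 176, 2002.

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere, *Stabbing Planes*, ITCS 2018; arXiv:1710.03219.

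[3] E. Ben-Sasson, R. Impagliazzo, A. Wigderson, *Near Optimal Separation of Tree-Like and General Resolution*, Combinatorica 24, 2004.

[4] M. L. Bonet, N. Galesi, *Optimality of Size-Width Tradeoffs for Resolution*, Computational Complexity 10, 2001.

[5] S. Boussier, M. Vasquez, E. SanJuan, *Closing the OR-Library Instances of the 0-1 Multidimensional Knapsack Problem with 30 Constraints and 250 Variables by Parallel Resolution Search*, arXiv:2612.48590.

[6] S. R. Buss, J. Hoffmann, J. Johannsen, *Resolution Trees with Lemmas: Resolution Refinements that Characterize DLL Algorithms with Clause Learning*, Logical Methods in Computer Science 4, 2008.

[7] X. Chen, P. van Beek, *Conflict-Directed Backjumping Revisited*, Journal of Artificial Intelligence Research 14, 2001.

[8] V. Chvátal, *Resolution Search*, Discrete Applied Mathematics 73, 1997.

[9] A. Garg, M. Göös, P. Kamath, D. Sokolov, *Monotone Circuit Lower Bounds from Resolution*, Theory of Computing 16, 2020.

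[10] M. L. Ginsberg, *Dynamic Backtracking*, Journal of Artificial Intelligence Research 1, 1993.

[11] M. Gläser, M. E. Pfetsch, *Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation*, SODA 2024; arXiv:2308.04320.

[12] M. Guignard, S. Kim, *Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds*, Mathematical Programming 39, 1987.

[13] S. Hanafi, F. Glover, *Resolution Search and Dynamic Branch-and-Bound*, Journal of Combinatorial Optimization 6, 2002.

[14] P. Hertel, F. Bacchus, T. Pitassi, A. Van Gelder, *Clause Learning Can Effectively P-Simulate General Propositional Resolution*, AAAI 2008.

[15] K. Pipatsrisawat, A. Darwiche, *On the Power of Clause-Learning SAT Solvers as Resolution Engines*, Artificial Intelligence 175, 2011.

[16] M. Posta, J. A. Ferland, P. Michelon, *Generalized Resolution Search*, Report CIRRELT-2009-16, 2009.
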